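# Optimal Average Kernel Sizes – One Extra Measurement Suffices on Most Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The average kernel size determines the accuracy limit of an inverse problem up to a factor of two. We ask how small it can be made by designing the forward model. Signals lie on a closed $d$-dimensional manifold, the forward model is a $1$-Lipschitz map into $\mathbb R^m$, and the noise has size $\varepsilon$. The root mean squared error is always at least of order $\varepsilon$, and this order is unattainable for $m\le d$. We prove that it is attained with $m=d+1$ on every orientable manifold and on every manifold of dimension $d\ge4$, although an injective forward model may need $2d$ measurements. Non-orientable surfaces are exceptions. With three measurements, their optimal $L^p$ error has exact order $\varepsilon^{\min\{1,\,1/p+1/(p+1)\}}$. This is $\varepsilon^{5/6}$ for $p=2$, and it is linear exactly when $p$ is at most the golden ratio. For non-orientable three-manifolds and four measurements we obtain the upper bound $\varepsilon^{21/22}$ for $p=2$, and the exact order remains open.

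**Keywords.** Inverse problems, accuracy bounds, forward model design, embeddings, noise sensitivity

## 1 Introduction

Many inverse problems have unknowns that range over a manifold. Examples are the pose of a particle, the axis of a fluorescent dipole, and a wave field known up to its phase. Topology then restricts what can be measured. If the manifold does not embed in $\mathbb R^m$, every continuous forward model with $m$ outputs confuses some pair of signals.

Gottschling, Iagaru, Gawlikowski and Sgouralis [1], building on [2], quantify such confusion by the *average kernel size*. They show that it bounds the best average reconstruction error from both sides, and they propose it as a guide for designing forward models.

### 1.1 How small can design make the average kernel size?

An average can tolerate a non-injective forward model, provided that confusion is rare. However, two sheets of a manifold that cross in $\mathbb R^{d+1}$ are confused with probability of order $\varepsilon$, which gives a root mean squared error (RMSE) of order $\sqrt\varepsilon$. When topology forces crossings, one might expect this loss to be unavoidable. We show that it can almost always be removed completely, and we compute what remains for surfaces.

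## 2 Overview of the paper

### 2.1 Problem outline

Let $M$ be a closed $d$-manifold. We consider the problem
$$\text{recover } x\in M \text{ from } y=F(x,e)=G(x)+e\in\mathbb R^m,\qquad |e|\le\varepsilon .$$
The designer knows $M$ and $\varepsilon$, and may choose any $1$-Lipschitz map $G$. Some normalization is needed, because amplifying $G$ suppresses the noise. We bound the sensitivity of the measurements, as in the theory of stable manifold widths [3].

### 2.2 Challenges for designing forward models

*(i) Crossings may be unavoidable.* If $d$ is a power of two, $\mathbb{RP}^d$ has no continuous injection into $\mathbb R^{2d-1}$ [6].

*(ii) Shrinking a crossing costs resolution.* A crossing can be confined to a small part of $\mathbb R^m$. The Lipschitz condition then forces many well-separated signals into that part as well.

*(iii) Genericity does not give lower bounds.* The forward model may depend on $\varepsilon$ and may oscillate at the scale of the noise.

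### 2.3 Contributions

**Main result 2.1 (One extra measurement – Theorem 3.2).** *If $M$ is orientable or $d\ge4$, the least number of measurements that permits an RMSE of order $\varepsilon$ is exactly $d+1$.*

**Main result 2.2 (The exceptional surfaces – Theorem 3.3).** *On a non-orientable surface, three measurements permit an RMSE of order $\varepsilon^{5/6}$ and no better. They permit an $L^p$ error of order $\varepsilon$ if and only if $p\le(1+\sqrt5)/2$.*

### 2.4 Outlook and impact

The number of measurements needed for injectivity depends on delicate invariants of $M$. For $d\ge4$, the number needed for stability in mean square depends on the dimension alone. The exponent $p$ of the loss also matters: on a non-orientable surface, the mean absolute error and the RMSE require different numbers of measurements.

### 2.5 Outline

Section 3 states the results and describes the construction. Section 4 gives examples, and Sections 5 and 6 discuss earlier work and limitations. All proofs are in Section 7.

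## 3 Main results

### 3.1 Problem formulation

Throughout, $M$ is a closed connected smooth Riemannian manifold of dimension $d\ge1$, with distance $d_M$. The probability measure $\mu$ on $M$ has a density bounded above and away from zero, and $1\le p<\infty$. The noise level $\varepsilon$ is sufficiently small. The constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $M,\mu,m,p$, unless stated otherwise.

**Definition 3.1 (Optimal average kernel size).** Let $X\sim\mu$ and $Y=G(X)+e$, where $e$ is independent of $X$ and uniform on the ball of radius $\varepsilon$ in $\mathbb R^m$. Let $X'$ be a conditionally independent copy of $X$ given $Y$. Set
$$K_p(G,\varepsilon)=\big(\mathbb E\,d_M(X,X')^p\big)^{1/p},\qquad K_p^*(m,\varepsilon)=\inf_G K_p(G,\varepsilon),$$
where the infimum is over all $1$-Lipschitz maps $G:M\to\mathbb R^m$.

The quantity $K_p$ is the measure-theoretic average kernel size of [2, Definition 3.8], to which the computable version in [1] converges. By [2, Theorem 3.9],
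$$\tfrac12K_p(G,\varepsilon)\le\inf_{\phi\text{ measurable}}\big(\mathbb E\,d_M(X,\phi(Y))^p\big)^{1/p}\le K_p(G,\varepsilon).$$
Each rate below is therefore also the rate of the best pair of forward model and inverse map.

### 3.2 Constructing the forward model

The upper bounds all come from one construction, which has a parameter $\rho\in[\varepsilon,1]$.

1. **Collapse.** Send a set of codimension two to a point (this is needed only for $d\ge3$). Its $\varepsilon$-neighborhood has mass $O(\varepsilon^2)$, which a squared loss can afford. Map the rest to $\mathbb R^{d+1}$ so that each crossing has one sheet inside a prescribed small region.
2. **Shrink.** Scale the image by $\rho$, and reparametrize $M$ so that these sheets have diameter $O(\rho)$. The signals given up at crossings now have mass $O(\rho^{d-1}\varepsilon)$.
3. **Extend.** Pull most of $M$ back out to unit size along disjoint cones.
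4. **Corrugate.** Fold the compressed parts into pleats that are further apart than the noise. This restores resolution and keeps the Lipschitz constant bounded.

### 3.3 Sharp accuracy bounds

**Theorem 3.2 (One extra measurement).**

1. *For all $m$ and $p$, we have $K_p^*(m,\varepsilon)\gtrsim\varepsilon$. If $m\le d$, then $K_p^*(m,\varepsilon)/\varepsilon\to\infty$ as $\varepsilon\to0$.*
2. *If $M$ is orientable or $d\ge4$, then $K_p^*(m,\varepsilon)\asymp\varepsilon$ for all $m\ge d+1$ and $1\le p\le2$.*
3. *If $M$ is non-orientable and $d=3$, then $K_2^*(4,\varepsilon)\lesssim\varepsilon^{21/22}$.*

**Theorem 3.3 (Non-orientable surfaces).** *Let $M$ be a non-orientable surface. For every $1\le p<\infty$,*
$$K_p^*(3,\varepsilon)\asymp\varepsilon^{\min\left\{1,\ \frac1p+\frac1{p+1}\right\}} .$$
*In contrast, every fixed $1$-Lipschitz map $G:M\to\mathbb R^3$ satisfies $K_p(G,\varepsilon)\ge c_G\,\varepsilon^{1/p}$ for some $c_G>0$.*

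Thus, for $p>1$, the optimal rate in Theorem 3.3 requires a forward model that depends on the noise level.

**Remark 3.4.** A smooth embedding gives $K_p\lesssim\varepsilon$. Surfaces embed in $\mathbb R^4$ [4], and three-manifolds embed in $\mathbb R^5$ [5]. The two theorems therefore decide whether $K_2^*(m,\varepsilon)\asymp\varepsilon$ for every pair $(M,m)$, except for non-orientable three-manifolds with $m=4$.

**Remark 3.5.** The upper bounds use only that $|e|\le\varepsilon$. They hold for every such noise, including noise that depends on the signal.

## 4 Accuracy bounds in applied inverse problems

**Dipole orientation.** The axis of a dipole is a point of $\mathbb{RP}^2$. With three Lipschitz measurements, the best RMSE has order $\varepsilon^{5/6}$, while the best mean absolute error has order $\varepsilon$.

**Pose estimation.** A continuous injective representation of $SO(3)$ needs five coordinates; see [14]. Since $SO(3)$ is orientable, four coordinates give an RMSE of order $\varepsilon$. Three do not.

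**Signals up to phase.** Unit vectors in $\mathbb C^{n+1}$ modulo phase form $\mathbb{CP}^n$. Identifying all of them from expectation values needs $4n-O(\log n)$ observables [15]. With general Lipschitz measurements, exactly $2n+1$ are needed for an RMSE of order $\varepsilon$.

## 5 Relation to previous work

The kernel size bounds of [1, 2] concern a given forward model, as do their applications to hallucinations in [19]. Here the forward model is the variable.

The closest results concern almost sure injectivity. For a $d$-dimensional measure, typical maps into $\mathbb R^{d+1}$ are injective on a set of full measure [7, 8]. Barański, Gutman and Śpiewak [9] prove that the inverse is pointwise Hölder with every exponent below one, with constants that depend on the point. For generic delay maps, Schroer, Sauer, Ott and Yorke [10] predicted that large errors occur with probability about $\varepsilon^{m-d}$. The corresponding upper bound is proved in [11], up to an arbitrarily small loss in the exponent. For $m=d+1$ this is the RMSE $\sqrt\varepsilon$ of Section 1.1, which Theorem 3.2 improves to the optimal order by a non-generic design.

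Wu and Verdú [12] determine the measurement rate needed for bounded noise sensitivity for i.i.d. sources, in the limit of large dimension. Kvalheim and Sontag [13] show that autoencoders with $d$ latent coordinates achieve arbitrarily small $L^2$ error, without noise or a Lipschitz constraint. To our knowledge, neither the sufficiency of $d+1$ measurements for the linear rate nor the exponent in Theorem 3.3 was known.

Several ingredients are classical. Lengthening a signal curve by folding it goes back to Shannon [17] and Kotel'nikov. Corrugating in successive directions at separated scales is the device of Nash and Kuiper [16]. The obstruction in Lemma 7.3 is that of van Kampen and Wu [6]. The degree argument for $m=d$ is related to the observation that no Lipschitz function on the circle is almost surely injective [8, Example 3.5]. For basic piecewise linear (PL) topology we refer to [18].

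## 6 Discussion and conclusion

We have not determined the order of $K_2^*(4,\varepsilon)$ for non-orientable three-manifolds. It lies between $\varepsilon$ and $\varepsilon^{21/22}$. We also do not determine the exact orders for $m\le d$, or for $p>2$ when $d\ge3$. The constants depend on $M$, and the forward models have structure at the scale of the noise. The upper bounds thus describe what Lipschitz measurements allow in principle, while the lower bounds apply to every instrument within the model.

## 7 Proofs

### 7.1 Two estimates for the average kernel size

Tile $\mathbb R^m$ by half-open cubes $q$ of diameter $\varepsilon/2$. For a $1$-Lipschitz map $G$, put
$$S_q=\{x\in M:\operatorname{dist}(G(x),q)\le\varepsilon/2\}.$$
If $G(x)\in q$, then $S_q$ contains the ball $B(x,\varepsilon/2)$.

**Lemma 7.1.** *There are points $z_q\in M$ such that*
$$K_p(G,\varepsilon)^p\gtrsim\sum_q\int_{S_q}d_M(x,z_q)^p\,d\mu(x).\tag{7.1}$$

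*Proof.* Let $\mu^y$ be the law of $X$ given $Y=y$. Then
$$K_p^p=\frac1{\operatorname{vol}B(0,\varepsilon)}\int_{\mathbb R^m}\int_M\int_{\{|G(x)-y|\le\varepsilon\}}d_M(x,z)^p\,d\mu(x)\,d\mu^y(z)\,dy .$$
For $y\in q$, the innermost domain contains $S_q$. Choose $z_q$ to minimize $\int_{S_q}d_M(x,z)^p\,d\mu(x)$. ∎

Suppose that $G^{-1}(q)$ contains two points at distance at least $r\ge2\varepsilon$. One of them is at distance at least $r/2$ from $z_q$, so
$$\int_{S_q}d_M(x,z_q)^p\,d\mu\gtrsim r^p\varepsilon^d.\tag{7.2}$$
In particular, a fixed transverse crossing in $\mathbb R^{d+1}$ meets at least $c\varepsilon^{1-d}$ such cubes and forces $K_2\ge c'\sqrt\varepsilon$.

**Lemma 7.2.** *Let $E\subset M$ and $\alpha:M\setminus E\to[0,\infty)$ be measurable. Suppose that $d_M(x,x')\le\alpha(x)$ whenever $x,x'\notin E$ and $|G(x)-G(x')|\le2\varepsilon$. Then*
$$K_p(G,\varepsilon)^p\le2(\operatorname{diam}M)^p\mu(E)+\int_{M\setminus E}\alpha^p\,d\mu .$$

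*Proof.* Both $X$ and $X'$ have law $\mu$, and $|G(X)-G(X')|\le2\varepsilon$ almost surely. ∎

### 7.2 Proof of Theorem 3.2(1)

If $q$ meets $G(M)$, then $\mu(S_q)\gtrsim\varepsilon^d$. At least half the mass of $S_q$ therefore lies at distance $\gtrsim\varepsilon$ from $z_q$. These sets cover $M$, so (7.1) gives $K_p\gtrsim\varepsilon$.

Now let $m\le d$. Since $K_p\ge K_1$, it suffices to rule out $1$-Lipschitz maps $G_j$ with $K_1(G_j,\varepsilon_j)=O(\varepsilon_j)$ and $\varepsilon_j\to0$. For such maps, (7.1) and Markov's inequality show that half the mass of $M$ lies within $O(\varepsilon_j)$ of the points $z_q$ for which $q$ meets $G_j(M)$. There are thus at least $c\varepsilon_j^{-d}$ such cubes. This is impossible for $m<d$, because $G_j(M)$ has bounded diameter.

Let $m=d$. After translating and passing to a subsequence, $G_j$ converges uniformly to a Lipschitz map $G$. The $\varepsilon_j$-neighborhood of $G_j(M)$ has volume bounded below, so the compact set $G(M)$ has positive volume. By Rademacher's theorem and the area formula, some $y\in G(M)$ has finitely many preimages, at each of which $G$ has an invertible derivative. Each local degree is $\pm1$, and a map $M\to\mathbb R^d$ has degree zero modulo two. Hence $y$ has at least two preimages.

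Choose small disjoint closed balls around two of them. Degree is stable under uniform perturbation. For large $j$, the images of both balls under $G_j$ therefore contain a fixed ball around $y$. Then (7.2) applies, with a fixed $r$, to at least $c\varepsilon_j^{-d}$ cubes. So $K_1(G_j,\varepsilon_j)$ is bounded below, which is a contradiction. ∎

### 7.3 Proof of the lower bounds in Theorem 3.3

Give $M\times M$ the maximum metric.

**Lemma 7.3.** *Let $M$ be a non-orientable surface. There is $r>0$ with the following property. For every continuous $G:M\to\mathbb R^3$, there is a compact connected set $\Gamma\subset M\times M$ of diameter at least $r$, all of whose points satisfy $G(x)=G(x')$ and $d_M(x,x')\ge r$.*

*Proof.* For small $r_0>0$, the unordered pairs with $d_M(x,x')\ge r_0$ form a compact four-manifold $\mathcal C$ with boundary. The odd function $G(x)-G(x')$ defines a section of a fixed rank-three bundle over $\mathcal C$.

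Suppose first that $G$ is smooth and that this section is transverse to zero, also along $\partial\mathcal C$. Its zero set is a compact one-manifold. The class of this one-manifold in $H_1(\mathcal C,\partial\mathcal C;\mathbb Z_2)$ is dual to the top Stiefel–Whitney class of the bundle, so it does not depend on $G$. We check that it is nonzero.

For a singular simplex in $\mathcal C$, take its two lifts to $M\times M$ and add their first coordinates. This defines a chain map $T$ modulo two. On $\partial\mathcal C$, both summands can be deformed along short geodesics to the same simplex of midpoints. Hence $T=\partial J+J\partial$ on chains in $\partial\mathcal C$, for a chain homotopy $J$. The formula $c\mapsto Tc+J\partial c$ then defines a homomorphism
$$H_1(\mathcal C,\partial\mathcal C;\mathbb Z_2)\to H_1(M;\mathbb Z_2).$$
It sends a path of pairs to its two strands, joined at both ends by short geodesics.

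Apply this to the standard map of $M$ as a sphere with cross-caps. Each cross-cap folds its core circle onto a segment and contributes one arc of zeros. The homomorphism sends that arc to the core circle. The core circles form a basis of $H_1(M;\mathbb Z_2)$, so the class is nonzero.

By compactness of $\mathcal C$, there is $r\in(0,r_0]$ such that loops of diameter less than $r$, and arcs of diameter less than $r$ with ends on $\partial\mathcal C$, have trivial class. Some component of the zero set thus has diameter at least $r$. Lift it to a path in $M\times M$.

Finally, every continuous $G$ is a uniform limit of smooth maps with transverse sections. To see this, smooth $G$, add a small linear function of a fixed Euclidean embedding of $M$, and apply Sard's theorem. A subsequential Hausdorff limit of the resulting paths is the required set $\Gamma$. ∎

Let $G$ be $1$-Lipschitz. By symmetry, we may assume that the first projection $\Gamma_1$ of $\Gamma$ has diameter at least $r$. Let $n$ be the number of cubes that meet $G(\Gamma_1)$. We claim that
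$$K_p(G,\varepsilon)^p\gtrsim n\varepsilon^2+\varepsilon n^{-p}.\tag{7.3}$$
The first term follows from (7.2). It dominates the second, up to a constant, if $n\ge r/(16\varepsilon)$.

Otherwise put $\delta=r/(16n)>\varepsilon$. Choose $x_0\in\Gamma_1$ so that $f=d_M(x_0,\cdot)$ takes every value in $[0,r]$ on $\Gamma_1$. This interval contains at least $r/(2\varepsilon)$ multiples of $2\varepsilon$. At most $n(\delta/\varepsilon+1)\le r/(8\varepsilon)$ of them lie within $\delta$ of one of the $n$ numbers $f(z_q)$.

For each remaining multiple $v$, choose $x_v\in\Gamma_1$ with $f(x_v)=v$. The balls $B(x_v,\varepsilon/2)$ are disjoint. If $G(x_v)\in q$, the corresponding ball lies in $S_q$ and has distance at least $\delta/2$ from $z_q$. These balls contribute $\gtrsim\varepsilon^{-1}\varepsilon^2\delta^p$ to (7.1), which proves (7.3).

Distinguishing whether $n\ge\varepsilon^{-1/(p+1)}$ or not, we obtain $K_p^p\gtrsim\varepsilon^{1+p/(p+1)}$. Together with Theorem 3.2(1), this is the lower bound for $K_p^*$.

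For a fixed $G$, the connected set $G(\Gamma_1)$ does not depend on $\varepsilon$. Either it is a point and $n=1$, or $n\ge c_G/\varepsilon$. In both cases (7.3) gives $K_p^p\ge c_G'\varepsilon$. ∎

### 7.4 Corrugation

For a pair of points, $\Delta f$ denotes the difference of the values of $f$ at these points.

**Lemma 7.4.** *Let $Q\subset\mathbb R^{d+1}$ be a convex $d$-polytope, and let $u(y)$ be the distance from $y\in Q$ to its relative boundary. Let $1\le k\le d$, and let $\zeta=(\zeta',\zeta''):Q\to\mathbb R^k\times\mathbb R^{d-k}$ be $L$-bi-Lipschitz onto a convex set. For $0<\gamma<1$, $A\ge1$ and $\varepsilon>0$, there is $\Psi:Q\to\mathbb R^{d+1}$ such that for all $y,y'\in Q$:*

* *(a) $|\Psi(y)-y|\le\gamma u(y)$;*
* *(b) $|\Delta\Psi|\le C(|\Delta y|+A|\Delta\zeta'|)$;*
* *(c) if $|\Delta\Psi|\le2\varepsilon$, then $|\Delta y|\le C\varepsilon$ and $|\Delta\zeta'|\le C\varepsilon\,\omega(y)$, where*
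$$\omega(y)=\frac1A+\Big(1+\frac{u(y)}{\varepsilon A^{k-1}}\Big)^{-1}.$$

*The constant $C$ depends only on $d,L,\gamma$.*

*Proof.* Conjugating by $\zeta$, extended by the identity in the normal direction, and decreasing $\gamma$, we may assume that $Q\subset\mathbb R^d\times\{0\}$ and $\zeta'=(y_1,\dots,y_k)$. Extend $u$ by zero to $\mathbb R^d$.

*A family of curves.* For $0\le h\le1$, take the circular arc from $(0,0)$ to $(1/2,0)$ that lies above the axis and turns by the angle $\pi h$. For $h\ge1$, take the semicircle raised on two vertical segments of length $h-1$. Parametrize this arch over $[0,1/2]$ with constant speed. Continue it by copies placed alternately below and above the axis. This gives a $C^{1,1}$ curve $c_h$, with unit normal $\nu_h$.

The speed is comparable to $1+h$ and is Lipschitz in $h$. On each arch, the position and tangent angle are uniformly Lipschitz in $h$ and arclength. The curvature is at most $4$ and the vertical segments are $1/2$ apart, so the curves have tubular neighborhoods of uniform width. Hence, for an absolute constant $\tau>0$, the maps
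$$\Theta_h(x,t)=c_h(x)+t\nu_h(x),\qquad|t|\le\tau,$$
have the following properties:

* $\Theta_0$ is the identity, and $|\Theta_h-\Theta_{h'}|\le C|h-h'|$;
* the first coordinate of $\Theta_h(x,t)$ is within $C$ of $x$;
* $|\Delta\Theta_h|\lesssim(1+h)|\Delta x|+|\Delta t|$, and the reverse inequality holds when $|\Delta\Theta_h|\le\tau$.

*One direction.* Fix an index $i$, a wavelength $T$ and a small constant $\gamma'>0$. Put $h(y)=\min\{A,\gamma'u(y)/T\}$. On $\mathbb R^d\times[-\tau T,\tau T]$, let $\Phi$ replace the coordinates $(y_i,t)$ by $T\,\Theta_{h(y)}(y_i/T,t/T)$ and keep the others. Since $T|\Delta h|\le\gamma'|\Delta y|$,
$$|\Phi-\mathrm{id}|\le C\min\{AT,\gamma'u\},\qquad|\Delta\Phi|\le C\big(|\Delta(y,t)|+A|\Delta y_i|\big).\tag{7.4}$$

Suppose that $|\Delta\Phi|\le\tau T/2$. The second property gives $|\Delta y|\le CT$. Replacing $h(y')$ by $h(y)$ changes $\Delta\Phi$ by at most $C\gamma'|\Delta y|$, which is below $\tau T/2$ for small $\gamma'$. Apply the reverse inequality with this common value of $h$, and absorb the error $C\gamma'|\Delta y|$. This gives
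$$|\Delta(y,t)|+h(y)|\Delta y_i|\le C|\Delta\Phi|.\tag{7.5}$$

*All $k$ directions.* Let $\Phi_i$ be this map for the index $i$ and the wavelength $T_i=C_0^i\varepsilon A^{i-1}$, where $C_0$ is a large constant. Put $\Psi=\Phi_k\circ\dots\circ\Phi_1$ on $Q$. After step $i$ we have $|t|\le CAT_i\le\tau T_{i+1}$, so the composition is defined.

For small $\gamma'$, the first bound in (7.4) gives (a). It also shows that the value of $u$ at every intermediate point is within a factor two of $u(y)$. The coordinate $y_i$ is unchanged before step $i$, so the second bound gives (b).

If $|\Delta\Psi|\le2\varepsilon$, apply (7.5) for $i=k,\dots,1$. Its hypothesis holds each time, because the differences remain at most $2C^k\varepsilon$ and $C_0$ is large. We obtain $|\Delta y|\lesssim\varepsilon$ and
$$\big(1+\min\{A,\gamma'u(y)/(2T_i)\}\big)|\Delta y_i|\lesssim\varepsilon\qquad(1\le i\le k).$$
This implies (c). ∎

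### 7.5 The base map

In this section, either $d\ge3$ or $M$ is a non-orientable surface.

Triangulate $M$ smoothly and cut each simplex into $d+1$ cubes. Up to a bi-Lipschitz change of metric, $M$ is then a PL manifold made of copies of $[0,1]^d$, glued isometrically along faces. The measure $\mu$ is comparable to Lebesgue measure. For $x$ in a cube, let $\xi_1\le\dots\le\xi_d$ be the numbers $2\min\{x_i,1-x_i\}$ in increasing order. These are continuous functions on $M$.

Cut each cube into $3^d$ equal *boxes*. A coordinate of a box is *outer* if it ranges over $[0,1/3]$ or $[2/3,1]$. The central boxes form the set $D=\{\xi_1\ge2/3\}$, and the corner boxes form $\{\xi_d\le2/3\}$. Let $\Sigma=\{\xi_2=0\}$ be the $(d-2)$-skeleton if $d\ge3$, and let $\Sigma=\emptyset$ if $d=2$. The last coordinate of $\mathbb R^{d+1}$ is called the height.

We construct a Lipschitz map $g:M\to\mathbb R^{d+1}$ and an open set $U\subset\{\xi_d<2/3\}$ with the following properties:

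* **(B1)** The height of $g$ is at most $3$ and equals $3$ on $D$. Moreover, $g^{-1}(0)=\Sigma$.
* **(B2)** The map $g$ is injective on $M\setminus(U\cup\Sigma)$. If $M$ is orientable, then $U=\emptyset$.
* **(B3)** The values that $g$ takes more than once lie in a polyhedron of dimension at most $d-1$.

**Surfaces.** Let $U$ be a small open triangle in a corner box. Its complement is a disc with bands attached. After an isotopy, the disc contains the finitely many squares of $D$. Embed the disc piecewise linearly at height $3$, with the bands hanging between heights $2$ and $3$. Extend over $U$ by coning to a point of height $1$ in general position. This PL map satisfies (B1)–(B3). In this case put $H=M$.

**Dimension $d\ge3$.** The set $H=\{\xi_2\ge1/2\}$ consists of the cubes $[1/4,3/4]^d$, joined by straight bars through the $(d-1)$-faces. Orient these cubes, coherently if $M$ is orientable. Call a bar *twisted* if the orientations do not extend across it.

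Parametrize the middle half of each twisted bar by a PL product chart $O\times[-1,1]$, where
$$O=\{(v,w)\in\mathbb R^{d-2}\times\mathbb R:\ |v|_1+|w|\le1\}.$$
Let $\sigma$ be the last coordinate, so that $\sigma=0$ lies in the $(d-1)$-face. The corners of this cross-section have $\xi_d=1/2$. Choose the chart so that the half $W=\{w\le0,\ \sigma=0\}$ lies close to one corner. Then $W\subset\{\xi_d<2/3\}$.

Cut each twisted bar at $\sigma=-1$ and reglue it by $w\mapsto-w$. The result $H^\circ$ is an orientable union of balls and $1$-handles. Since $d\ge3$, it has a PL embedding in $\mathbb R^d$, as a regular neighborhood of a graph. Define $\iota:H\to H^\circ\subset\mathbb R^d$ to be the identity outside these charts, and in them by
$$\iota(v,w,\sigma)=\big(v,\ \operatorname{sgn}(\sigma w)\min\{|\sigma|,|w|\},\ \sigma\big).$$
Because of the regluing, $\iota$ is continuous and PL.

Let $\eta=1-|v|_1-|w|$ in the charts. Extend it to a PL function $\eta:H\to[0,2]$ that vanishes exactly on $\partial H$ and equals $2$ on $D$. Put
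$$g=(\iota,\,1+\eta)\quad\text{on }H.$$
In a chart, the value of $g$ determines $v$, $\sigma$ and $|w|$. It also determines the sign of $w$ unless $\sigma=0$. The only coincidences on $H$ are therefore the pairs $(v,\pm w,0)$, and each has a member in $W$.

In each simplex of the barycentric subdivision, a point with $s=\xi_2(x)\in(0,1/2]$ has a unique representation
$$x=(1-s)a+sb,\qquad\xi_2(a)=0,\quad\xi_2(b)=1 .$$
Here $a$ ranges over a $(d-2)$-simplex and $b$ over a segment. Put $\beta(x)=(a+b)/2\in\partial H$ and define
$$g(x)=2s\,\big(\iota(\beta(x)),1\big),\qquad g|_\Sigma=0.$$
Thus the rest of $M$ is sent to the cone over $g(\partial H)$, at heights below $1$. In each simplex, for $s\in[s_0/2,s_0]$ and $s_0\le1/2$,
$$|\Delta x|\asymp|\Delta s|+|\Delta a|+s_0|\Delta b|,\qquad dx\asymp s_0\,ds\,da\,db.\tag{7.6}$$
It follows that $g$ is Lipschitz.

Let $U\cap H$ be the interior, relative to $H$, of a small regular neighborhood of the sets $W$. Add all points with $0<s<1/2$ and $\beta(x)\in U\cap H$. Since $\xi_d(x)\le\xi_d(\beta(x))$, the resulting set $U$ lies in $\{\xi_d<2/3\}$. Properties (B1)–(B3) follow from the description of the coincidences.

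### 7.6 Proof of the upper bounds in Theorems 3.2 and 3.3

Orientable manifolds with $d\le2$ embed smoothly in $\mathbb R^{d+1}$, so we may work in the setting of Section 7.5. It suffices to construct $C$-Lipschitz maps, because $K_p(G/C,\varepsilon/C)=K_p(G,\varepsilon)$. It also suffices to take $m=d+1$, because the hypothesis of Lemma 7.2 is unchanged when zero coordinates are added. Since $K_p$ is nondecreasing in $p$, we take $p=2$ when $d\ge3$, and $p>1$ when $d=2$.

**Step 1: Shrinking and extending.** Let $\rho\in[\varepsilon,1]$ be a power of two. All constants below are independent of $\rho$ and $\varepsilon$.

Consider the PL map of $[0,1]$ that sends $0,\ \rho/3,\ 1-\rho/3,\ 1$ to $0,\ 1/3,\ 2/3,\ 1$ and is affine in between. Applied to every coordinate, it defines a homeomorphism $\psi$ of $M$ with
$$\rho\,d_M(\psi x,\psi x')\le d_M(x,x')\le3\,d_M(\psi x,\psi x').\tag{7.7}$$
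On each box, $\psi^{-1}$ contracts the outer coordinates by $\rho$ and scales the others by a factor in $[1,3]$.

Define $g_\rho=\rho g$ outside the interior of $D$. Write a point of a central box as $o+t(z-o)$, where $o$ is the center, $z$ is on the boundary and $0\le t\le1$. At this point set
$$g_\rho=\begin{cases}\lambda(t)\,g(z),&1/2\le t\le1,\\ 2\,g\big(o+2t(z-o)\big),&0\le t\le1/2,\end{cases}$$
where $\lambda$ is affine with $\lambda(1)=\rho$ and $\lambda(1/2)=2$. We call the images of these two parts the *walls* and the *caps*.

The map $G_0=g_\rho\circ\psi$ is $C$-Lipschitz. By (B1) and (B2), it is injective outside $\psi^{-1}(U)\cup\Sigma$.

**Step 2: Cells.** Fix a triangulation of $g(H)$ that is compatible with the multiple values of $g$ and with the images of the affine pieces of $g$, the boxes, the barycentric simplices, $\partial H$ and $U$. It induces a decomposition of $P=G_0(M)$ into polytopes. Cut the cone further at dyadic values of $s$, and the walls at dyadic values of $\lambda$. We call the resulting $d$-polytopes *cells*. Each point in the interior of a cell has exactly one preimage under $G_0$.

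Assign to each cell a dyadic size $R$ as follows:

* $R=1$ for cells in the caps;
* $R$ for wall cells with $\lambda\in[R,2R]$;
* $R=\rho$ for the remaining cells from $H$;
* $R=\rho s_0$ for cone cells with $s\in[s_0/2,s_0]$.

There are $O(1)$ cells of each size. The diameter of a cell and its distance from the origin are both comparable to $R$. Up to dilation, only finitely many configurations of a cell and its neighbors occur, even as $\rho$ varies.

Define $u$ on $P$ as the distance to the boundary of the cell containing the point, and let $u(0)=0$. The finiteness of the configurations gives
$$u(y)+u(y')\le C_1|y-y'|\quad\text{unless $y,y'$ are interior to the same cell.}\tag{7.8}$$

We claim that each cell has a uniformly bi-Lipschitz chart $\zeta$ as in Lemma 7.4 with two properties. First, the preimages $x,x'$ of interior points $y,y'$ satisfy
$$|\Delta y|+\Lambda|\Delta\zeta'|\ \lesssim\ d_M(x,x')\ \lesssim\ \frac{|\Delta y|+\Lambda|\Delta\zeta'|}{R\Lambda}.\tag{7.9}$$
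Second, the push-forward of $\mu$ on the cell is at most $C\mathfrak m$ times the uniform probability measure. The parameters are as follows.

| Type | Cells | $R$ | $k$ | $\Lambda$ | $\mathfrak m$ |
|---|---|---|---|---|---|
| I | caps | $1$ | – | $1$ | $1$ |
| II | walls, and boxes with exactly one outer coordinate | $\rho\le R\le1$ | $d-1$ | $1/R$ | $R$ |
| III | boxes with at least two outer coordinates, including the cone | $R\le\rho$ | $d-2$ | $\rho/R$ | $R^2$ |

When $\Lambda=1$, no chart is needed and we omit the terms with $\zeta'$. We check the claim for each type.

* On caps, $G_0$ is uniformly bi-Lipschitz.
* On a wall, take $\zeta=(Rz,\lambda)$ and $\zeta'=Rz$. Here $d_M(x,x')\asymp|\Delta z|+|\Delta\lambda|$, and $t$ ranges over an interval of length comparable to $R$.
* On a box with one outer coordinate, take $\zeta=\rho\,\psi(x)$, and let $\zeta'$ consist of the other $d-1$ coordinates. Both properties follow from the form of $\psi$.
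* On a cone cell, take $\zeta=(Ra,Rb,\rho s)$ and $\zeta'=Ra$. By (7.6), $d_M(\psi x,\psi x')\asymp|\Delta y|/\rho+|\Delta\zeta'|/R$. Now (7.7) gives (7.9). The Jacobian of $\psi^{-1}$ is $O(\rho^2)$ here, so (7.6) gives $\mathfrak m=\rho^2s_0^2=R^2$.
* The other cells of type III have $R=\rho$ and $\Lambda=1$. Both properties follow from (7.7) and the same Jacobian bound.

Cells that come from $U$ lie over corner boxes, where the Jacobian of $\psi^{-1}$ is $\rho^d$. For these cells we may take
$$\mathfrak m=\rho^{d-2}R^2.\tag{7.10}$$

Finally, suppose that $x,x'\notin\psi^{-1}(U)$ and that $G_0(x)$ lies in a cell of size $R$. Then
$$d_M(x,x')\lesssim|G_0(x)-G_0(x')|/R.\tag{7.11}$$
This is trivial if the two images are at distance at least $cR$. Otherwise, by the finiteness of the configurations, they are joined by a path of comparable length in the subcomplex $G_0(M\setminus\psi^{-1}(U))$. The inverse of $G_0$ on this subcomplex is continuous away from the origin. By (7.9), it is $C/R$-Lipschitz on each cell that the path meets. This proves (7.11).

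**Step 3: Corrugating.** On each cell with $R\ge\varepsilon$ and $\Lambda>1$, apply Lemma 7.4 with $\gamma=1/(2C_1)$ and
$$A=\min\big\{\Lambda,\ (R/\varepsilon)^{1/(k-1+p)}\big\}.$$
Elsewhere on $P$, let $\Psi$ be the identity and $\omega=1$. By (a), these maps agree on the boundaries of the cells. Put $G=\Psi\circ G_0$.

If $y,y'$ are not interior to the same cell, then (a) and (7.8) give
$$\tfrac12|\Delta y|\le|\Delta\Psi|\le\tfrac32|\Delta y|.\tag{7.12}$$
If they are, then (b), (7.9) and $A\le\Lambda$ give $|\Delta G|\lesssim d_M(x,x')$. Hence $G$ is $C$-Lipschitz.

Let $E$ be the preimage under $G_0$ of the union of the following sets:

* the origin and all boundaries of cells;
* the cells with $R<\varepsilon$;
* the points with $u\le4C_1\varepsilon$ in cells that come from $U$.

The first part has measure zero, and the second has measure $O(\varepsilon^2)$. By (7.10), the third has measure $\lesssim\sum_{R\le\rho}\rho^{d-2}R^2\cdot\varepsilon/R$. Therefore
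$$\mu(E)\lesssim\varepsilon^2+\rho^{d-1}\varepsilon,\tag{7.13}$$
and the last term is absent if $M$ is orientable.

Let $x,x'\notin E$ satisfy $|G(x)-G(x')|\le2\varepsilon$. Write $y=G_0(x)$ and $y'=G_0(x')$, and let $R$ be the size of the cell containing $y$. We claim that
$$d_M(x,x')\le\alpha(x):=C\,\frac\varepsilon R\,\omega(y).$$
If $y'$ lies in the same cell, this follows from (c), (7.9) and $1/\Lambda\le\omega$.

Otherwise, (7.12) gives $|\Delta y|\le4\varepsilon$, and (7.8) gives $u(y),u(y')\le4C_1\varepsilon$. By the definition of $E$, neither $x$ nor $x'$ lies in $\psi^{-1}(U)$. Moreover, $u(y)\lesssim\varepsilon$ implies $\omega(y)\gtrsim1$. The claim now follows from (7.11).

**Step 4: Summing the errors.** The fraction of a cell on which $u\le t$ is $O(t/R)$. Since $p>1$, the mean of $\omega^p$ over a corrugated cell is
$$\lesssim A^{-p}+\frac{\varepsilon A^{k-1}}R\ \lesssim\ \Lambda^{-p}+\Big(\frac\varepsilon R\Big)^{p/(k-1+p)}.$$
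The cell contributes at most $C\mathfrak m(\varepsilon/R)^p$ times this quantity to $\int\alpha^p\,d\mu$. A cell with $\Lambda=1$ contributes at most $C\mathfrak m(\varepsilon/R)^p$.

All sums below are over dyadic $R$. The cells of types I and II contribute
$$\lesssim\sum_{\rho\le R\le1}R\Big(\frac\varepsilon R\Big)^p\Big[R^p+\Big(\frac\varepsilon R\Big)^{\frac p{d-2+p}}\Big]\lesssim\varepsilon^p+\rho\Big(\frac\varepsilon\rho\Big)^{p+\frac p{d-2+p}}.\tag{7.14}$$

*The case $d\ge3$, $p=2$.* The cells of type III contribute
$$\lesssim\varepsilon^2\sum_{\varepsilon\le R\le\rho}\Big[\Big(\frac R\rho\Big)^2+\Big(\frac\varepsilon R\Big)^{2/(d-1)}\Big]\lesssim\varepsilon^2 .$$
Lemma 7.2, (7.13) and (7.14) now give
$$K_2(G,\varepsilon)^2\lesssim\varepsilon^2+\rho\,(\varepsilon/\rho)^{2+2/d}+\rho^{d-1}\varepsilon .$$

* If $M$ is orientable, the last term is absent. Taking $\rho=1$ gives $K_2\lesssim\varepsilon$.
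* If $d\ge4$, take $\rho\asymp\varepsilon^{1/(d-1)}$. The last term has order $\varepsilon^2$, and the middle term has order $\varepsilon^2\rho^{1-4/d}\le\varepsilon^2$.
* If $d=3$, take $\rho\asymp\varepsilon^{5/11}$. The last two terms both have order $\varepsilon^{21/11}$.

Together with part (1), this proves parts (2) and (3) of Theorem 3.2.

*The case $d=2$.* All cells of type III have $R=\rho$, and they contribute $O(\rho^2(\varepsilon/\rho)^p)$. Hence
$$K_p(G,\varepsilon)^p\lesssim\varepsilon^p+(\varepsilon+\rho^2)(\varepsilon/\rho)^p+\rho\varepsilon .$$
Take $\rho\asymp\varepsilon^{p/(p+1)}$. Then $\rho^2\lesssim\varepsilon$, and so
$$K_p(G,\varepsilon)^p\lesssim\varepsilon^p+\varepsilon^{1+p/(p+1)} .$$
This matches the lower bound of Section 7.3. The first term dominates exactly when $p^2\le p+1$, that is, when $p\le(1+\sqrt5)/2$. The case $p=1$ follows by monotonicity in $p$. This completes the proof of Theorem 3.3. ∎
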